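# The Exact Horizon Cost of Outcome Supervision in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In outcome-supervised reinforcement learning, a logged trajectory carries one label for its total reward. Under state–action coverage, this is known to cost at most a polynomial in the horizon $H$, compared with labeling every step. We determine that polynomial. With $n$ trajectories, known dynamics, a reward class of log-size $d$, concentrability $C$ and noise level $\sigma$, the minimax regret is of order $\min\{1,\sqrt H(\sigma\sqrt{Cd/n}+Cd/n)\}$. With step labels, it is the same expression without $\sqrt H$. Thus noisy outcomes require $H$ times more trajectories, and exact outcomes $\sqrt H$ times more. We also obtain the optimal rate for bounded noisy outcomes under unknown dynamics. Our approach treats a trajectory as a bag and adapts a centering technique from learning from label proportions.

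## 1 Introduction

Under *outcome supervision*, a learner sees complete trajectories of a sequential task, each with a single label measuring its total reward. Under *process supervision*, every step has its own label. The choice matters when training language models for multi-step reasoning, where final answers can often be checked automatically while intermediate steps are expensive to grade (Uesato et al., 2022; Lightman et al., 2024). We ask how many more trajectories the cheaper labels require.

The difficulty lies in coverage. Offline reinforcement learning usually assumes that the log covers the state–action pairs visited by a good policy. That policy may still join these pairs into trajectories that are exponentially unlikely in the log. An accurate fit to logged totals must therefore be transferred to totals that were never observed.

A related transfer occurs in Learning from Label Proportions (LLP), where only the average label of a bag of independent examples is revealed. Applebaum et al. (2025) multiply the *centered* bag label by a *centered* sum over the bag. The cross terms cancel, leaving an unbiased estimate of an instance-level quantity whose variance does not grow with the bag size. We view a trajectory as a bag of $H$ dependent examples, and show that the cancellation survives if each step is centered conditionally on its state.

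**Related work.** Normalize total rewards to $[0,1]$. Let $\beta$ be the target regret, $C$ the state–action concentrability, and $d$ the logarithm of the size of the reward class. Jia et al. (2025) proved that the two forms of supervision are equivalent up to a polynomial in $H$. Their *change of trajectory measure* lemma loses a factor $H^3C$ in second moments, and gives an accurate reward model from $O(H^3Cd/\beta^2)$ trajectories.

Ren and Xie (2026) give upper and lower bounds for bounded noisy outcomes that read $H^2C/\beta^2$ on our scale. These match up to the logarithms of the class sizes. Such logarithms are themselves of order $H$ when every step has its own parameters, so the exponent of $H$ for a class of given size is not determined. We also know of no tight bound for small noise, which includes exact verification. Appendix A discusses further work and the origins of our tools.

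**Contributions.** For known dynamics, we prove that the numbers of trajectories needed under outcome and process supervision are, respectively,

$$
\Theta\Big(Cd\Big(\frac{H\sigma^2}{\beta^2}+\frac{\sqrt H}{\beta}\Big)\Big)
\qquad\text{and}\qquad
\Theta\Big(Cd\Big(\frac{\sigma^2}{\beta^2}+\frac1\beta\Big)\Big).
$$

These bounds hold at constant confidence, for every noise level $\sigma\ge0$ and every $\beta$ below an absolute constant. They hide no logarithms. In particular, outcome supervision is strictly harder even when rewards are deterministic, and the loss is then exactly $\sqrt H$.

The main tool is a new change of trajectory measure inequality, whose first-moment case has the optimal factor $\sqrt H\,C$. For unknown dynamics and Bellman-complete classes of total log-size $\iota$, we show that $O(HC\iota/\beta^2)$ bounded outcomes suffice, and that this is optimal. The explicit horizon dependence is one power lower than that of Ren and Xie (2026). This is consistent with their lower bound, which does not track the class size.

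## 2 Preliminaries and Notation

We consider a Markov decision process with finite state and action sets, horizon $H$, an initial distribution, and transition kernels $P_h$. The sizes of these sets never enter our bounds. A trajectory is $\tau=(s_1,a_1,\ldots,s_H,a_H)$. A function of trajectories is *additive* if it has the form

$$F(\tau)=\sum_{h=1}^H f_h(s_h,a_h).$$

A reward function $r=(r_1,\ldots,r_H)$ has entries in $[0,1]$, and its return $R(\tau)=\sum_h r_h(s_h,a_h)$ is at most $1$ on every feasible trajectory. The returns of $r'$ and $r^\star$ are written $R'$ and $R^\star$. The true reward $r^\star$ belongs to a known finite class $\mathcal R$.

Policies may be randomized and history-dependent. We write $\mathbb E_\pi$ for expectation under policy $\pi$, and set $J_r(\pi)=\mathbb E_\pi[R]$ and $J=J_{r^\star}$. Data are collected by a *Markov* policy $\mu$, whose action at step $h$ depends only on $s_h$.

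Let $\nu_h^\pi(s,a)$ be the probability that $(s_h,a_h)=(s,a)$ under $\pi$. The density ratios and the *concentrability* of $\pi$ are

$$
w_h(s,a)=\frac{\nu^\pi_h(s,a)}{\nu^\mu_h(s,a)},\qquad C_\pi=\max_{h,s,a}w_h(s,a),
$$

with $0/0=0$. We consider comparators with $C_\pi<\infty$. Then $\mathbb E_\mu[w_h]=1$, so $C_\pi\ge1$ and $\mathbb E_\mu[w_h^2]\le C_\pi$. We omit the argument $(s_h,a_h)$ when it is clear.

### 2.1 The two supervision problems

Each trajectory has random step labels $y_1,\ldots,y_H$ with

$$\mathbb E[y_h\mid\tau]=r_h^\star(s_h,a_h),\qquad \operatorname{Var}(y_h\mid\tau)\le\sigma_h^2.$$

The $\sigma_h$ are known, and the labels may be correlated across steps. With $\sigma=\sum_h\sigma_h$, the *outcome* $Y=\sum_hy_h$ satisfies

$$\mathbb E[Y\mid\tau]=R^\star(\tau),\qquad \operatorname{Var}(Y\mid\tau)\le\sigma^2.\tag{1}$$

The learner receives $n$ independent trajectories from $\mu$. It sees all step labels under process supervision, and only $Y$ under outcome supervision. It outputs a policy $\widehat\pi$, whose regret against $\pi$ is $J(\pi)-J(\widehat\pi)$.

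Our upper bounds for outcome supervision hold for any known $\sigma$ satisfying (1). Exact outcomes have $\sigma=0$, and outcomes in $[0,1]$ allow $\sigma=1/2$.

Both learners observe the same transitions. To isolate the effect of the labels, we take the dynamics to be known until Section 3.2.

## 3 Trajectory-level Estimators for Arbitrary Rewards

Fix a policy $\pi$. Let $v_h(s)=\sum_a\mu_h(a\mid s)w_h(s,a)$ and $p=\mathbb E_\mu[Y]$. Define

$$
W=\sum_{h=1}^H\big(w_h(s_h,a_h)-v_h(s_h)\big),\qquad J_b=p+(Y-p)\,W.\tag{2}
$$

With a single state per step and identically distributed actions, $J_b$ has the form of the bag-level estimator of Applebaum et al. (2025). Actions play the role of examples, and the density ratio replaces the label-dependent part of the loss. In general, $v_h(s_h)$ supplies the centering. Proofs for this section are in Appendices B and C.

**Lemma 3.1.** *Every additive $F$ satisfies $\mathbb E_\pi[F]-\mathbb E_\mu[F]=\mathbb E_\mu[FW]$. Moreover, $\mathbb E_\mu[W]=0$ and $\mathbb E_\mu[W^2]\le HC_\pi$. Consequently,*

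$$\mathbb E_\mu[J_b]=J(\pi),\qquad \operatorname{Var}_\mu(J_b)\le(1+\sigma^2)HC_\pi .$$

Outcome labels therefore give unbiased values for every covered policy, without a reward model. Computing (2) requires the density ratios, but the identity is also useful when they are unknown. By Cauchy–Schwarz,

$$\big|\mathbb E_\pi[F]-\mathbb E_\mu[F]\big|\le\sqrt{HC_\pi\operatorname{Var}_\mu(F)}.\tag{3}$$

Applied to the error $F=R-R^\star$ of a fitted model, (3) gives the optimal rate when $\sigma$ is constant.

It cannot give a fast rate. Even with exact labels, a fitted model may have a constant error on a fraction $d/n$ of trajectories, and (3) charges the square root of that fraction. To charge rare errors linearly, we again write $F$ as a sum of centered local terms, but center at the conditional *interquartile mean*. This center ignores an event until its conditional probability reaches $1/4$.

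**Lemma 3.2 (Change of trajectory measure).** *For every additive $F$, every policy $\pi$, and every $\lambda\in[0,\infty]$,*

$$
\mathbb E_\pi|F|\le 7\sqrt{HC_\pi\,\mathbb E_\mu\big[\min\{F^2,\lambda^2\}\big]}+10\sqrt H\,C_\pi\,\mathbb E_\mu\big[(|F|-\lambda)_+\big].
$$

*In particular, $\mathbb E_\pi|F|\le10\sqrt H\,C_\pi\,\mathbb E_\mu|F|$.*

**Example 3.3.** Both extreme cases of the lemma are tight.

For $\lambda=\infty$, take one state per step, and let $\mu$ choose $a_h\in\{-1,1\}$ uniformly. Let $F=\sum_ha_h/H$, and let $\pi$ always play $1$. Then $C_\pi=2$, $\mathbb E_\pi|F|=1$ and $\mathbb E_\mu[F^2]=1/H$.

For $\lambda=0$, consider a walk on the cycle $\mathbb Z_{2L}$. It starts at a uniform position $x_{\rm start}$ and makes $L$ moves in $\{-1,0,1\}$, which $\mu$ chooses uniformly. Let $\chi=1$ on $\{0,\ldots,L-1\}$ and $\chi=-1$ elsewhere. The function $F=\chi(x_{\rm end})-\chi(x_{\rm start})$ is additive, with horizon $L+1$. If the moves sum to $S$, at most $2|S|$ starting positions change sides. Hence

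$$\mathbb P_\mu\big(\chi(x_{\rm end})\ne\chi(x_{\rm start})\big)\le\mathbb E|S|/L\le1/\sqrt L.\tag{4}$$

Let $\pi$ stay put if $\chi(x_{\rm start})=1$, and otherwise move by $+1$ throughout. During the walk, each position–move pair has probability at most $1/(2L)$ under $\pi$, and exactly $1/(6L)$ under $\mu$. The final position has density ratio at most $2$. Thus $C_\pi\le3$ and $\mathbb E_\pi|F|=1$, whereas $\mathbb E_\mu|F|\le2/\sqrt L$.

Now place either example behind an initial action that $\mu$ takes with probability $\gamma$. This divides $C_\pi$ by $\gamma$ and multiplies the moments under $\mu$ by $\gamma$, so the dependence on $C_\pi$ is also tight.

### 3.1 A Clipped Median-of-Means Tournament

To use Lemma 3.2, we need to control small errors in second moment and large errors in first moment. For $\lambda>0$, let

$$\psi_\lambda(u)=\operatorname{sign}(u)\min\{1,|u|/\lambda\}.$$

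Let $\psi_0=\operatorname{sign}$, with $\operatorname{sign}(0)=0$. We compare two reward functions through

$$Z(r,r')=\psi_{\sigma^2}\big(R(\tau)-R'(\tau)\big)\Big(\frac{R(\tau)+R'(\tau)}2-Y\Big).\tag{5}$$

This is positive when $Y$ is closer to $R'(\tau)$ than to $R(\tau)$.

Given $\delta\in(0,1/2]$, let $K$ be the smallest odd integer with $K\ge8\log(|\mathcal R|/\delta)$. Assume $n\ge K$, since the bounds below are otherwise trivial. Fix $K$ disjoint blocks of $\lfloor n/K\rfloor$ trajectories, and let $M(r,r')$ be the median of the block averages of $Z(r,r')$. Then $M(r,r')=-M(r',r)$.

> **Algorithm 1: Clipped tournament with pessimism**
>
> **Input:** $n$ labeled trajectories, class $\mathcal R$, noise level $\sigma$, confidence $\delta$.
>
> 1. Form the pool $\mathcal P=\{r\in\mathcal R: M(r,r')\le16K/n\text{ for all }r'\in\mathcal R\}$.
> 2. Choose $\widehat\pi\in\arg\max_\pi\min_{r\in\mathcal P}J_r(\pi)$, or any policy if $\mathcal P$ is empty.
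>
> **Output:** $\widehat\pi$.

The algorithm needs neither $\mu$ nor $C_\pi$, and only its second step uses the dynamics.

**Theorem 3.4.** *Under (1), with probability at least $1-\delta$, the pool contains $r^\star$, and every $r\in\mathcal P$ and every policy $\pi$ satisfy*

$$
\mathbb E_\pi|R-R^\star|\le\beta_\pi:=\sqrt H\,\Big(80\,\sigma\sqrt{\frac{C_\pi K}{n}}+1280\,\frac{C_\pi K}{n}\Big).
$$

*On the same event, $J(\pi)-J(\widehat\pi)\le\beta_\pi$ for every $\pi$.*

For exact outcomes, the regret is $O(\sqrt H\,C_\pi K/n)$. For conditionally independent step labels in $[0,1/H]$, condition (1) holds with $\sigma^2=1/(4H)$. The first term of $\beta_\pi$ is then free of $H$, which parallels the independence of bag size in LLP.

Under process supervision, we run the same algorithm with (5) replaced by

$$Z(r,r')=\sum_{h=1}^H\psi_{\sigma\sigma_h}(r_h-r_h')\Big(\frac{r_h+r_h'}2-y_h\Big).\tag{6}$$

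**Theorem 3.5.** *Under process supervision, with probability at least $1-\delta$, this variant satisfies, for every $\pi$,*

$$J(\pi)-J(\widehat\pi)\le12\,\sigma\sqrt{\frac{C_\pi K}n}+128\,\frac{C_\pi K}n .$$

Neither guarantee can be improved at constant confidence.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Let $H\ge4$, $d\ge1$ and $n\ge1$ be integers, and let $C\ge3$ and $\sigma\ge0$. There are dynamics, a Markov policy $\mu$, labels as in Section 2.1, and a class of $2^d$ reward functions with entries in $[0,1/H]$, such that:*

1. *every reward function in the class has an optimal policy $\pi$ with $C_\pi\le C$;*
2. *for every outcome-supervised learner, even one that knows $\mu$ and the dynamics, there is an $r^\star$ in the class for which, with probability at least $1/7$,*

$$
\max_\pi J(\pi)-J(\widehat\pi)\ge c\min\Big\{1,\sqrt H\Big(\sigma\sqrt{\frac{Cd}n}+\frac{Cd}n\Big)\Big\}.
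$$

*The same statement holds for process supervision without the factor $\sqrt H$.*

Taking $\delta=1/10$ in Theorems 3.4 and 3.5 gives the two sample complexities announced in the introduction. The two terms of the outcome lower bound come from the two parts of Example 3.3. In the first, small step rewards mostly cancel in the sum and are hidden by noise. In the second, the logged walk rarely travels far enough to reveal which side of the cycle is better.

### 3.2 Unknown Dynamics (Sketch)

Since the pool is built without the dynamics, it can be passed to a model-free planner. Let $\Pi$ be a finite class of Markov policies. Let $\mathcal F\subseteq\mathcal G$ be finite classes of tuples $f=(f_1,\ldots,f_H)$ of state–action functions, with values in $[0,1]$ and $[0,2]$ respectively. Put $f_h(s,\pi)=\sum_a\pi_h(a\mid s)f_h(s,a)$ and $f_{H+1}=0$, and define

$$(\mathcal T_r^\pi f)_h(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}[f_{h+1}(s',\pi)].$$

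We make the usual realizability and completeness assumptions. For every $\pi\in\Pi$, the true action-value function $Q^\pi$ lies in $\mathcal F$, and $\mathcal T_r^\pi f\in\mathcal G$ for all $f\in\mathcal F$ and $r\in\mathcal R$. The choice $\mathcal G=\mathcal F$ is allowed. We take the initial distribution to be known, which can be arranged by prepending a step.

**Theorem 3.7.** *Suppose these assumptions and (1) hold with $\sigma\le1$. Let $\iota=\log(2|\mathcal R||\mathcal F||\mathcal G||\Pi|/\delta)$. There is an outcome-supervised learner, knowing neither the kernels nor $\mu$, such that with probability at least $1-2\delta$,*

$$J(\pi)-J(\widehat\pi)=O\Big(\sqrt{HC_\pi\iota/n}\Big)\qquad\text{for all }\pi\in\Pi.$$

*At constant confidence, this order is optimal, even for binary outcomes.*

The planner is pessimistic over value functions with small Bellman error for some reward in the pool. Its analysis sums the squared errors over all steps before applying concentration, which avoids paying for the class size at each step. Appendix C gives the full proof.

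## 4 Conclusions and Limitations

Conditional centering extends the bag-level estimator of LLP to trajectories. Centering at the interquartile mean then gives a change of measure that is sharp in both first and second moments. With known dynamics, outcome supervision multiplies the minimax regret by $\sqrt H$ at every noise level, until the regret saturates.

For unknown dynamics, we determine the outcome-supervised rate only at constant noise. We assume finite, realizable classes and a known noise bound. The tournament compares all pairs of reward functions, so the results are statistical and make no claim of computational efficiency.

The Markov assumption on $\mu$ cannot be dropped. With $H=2$ and one state per step, a logging policy that plays $(0,0)$ or $(1,1)$ with equal probability covers every action. Yet the additive function $a_1-a_2$ vanishes on all its trajectories.

## A Related Work

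Learning from trajectory totals has also been studied online, in tabular models (Efroni et al., 2021) and with function approximation (Chen et al., 2025). There the learner chooses the data-collecting policies. Jia et al. (2025) and Ren and Xie (2026) are the closest offline works. The latter also treats nonlinear aggregation of rewards, which we do not consider.

The centered product estimator, and its pairing with a tournament, come from Applebaum et al. (2025). In reinforcement learning terms, (2) combines marginal density ratios (Liu et al., 2018) with a reward baseline (Williams, 1992). Inequality (3) also follows directly from the performance difference lemma (Kakade and Langford, 2002) and martingale orthogonality, and we claim no novelty for it. To our knowledge, Lemma 3.2 and the resulting tight rates are new.

Median-of-means tournaments are due to Lugosi and Mendelson (2020). Statistic (5) combines the clipping of Huber (1964) with a midpoint comparison as in Scheffé tests (Devroye and Lugosi, 2001). Pessimism under single-policy coverage and one-step lower bounds are developed by Rashidinejad et al. (2021). The planner in Appendix C follows Xie et al. (2021).

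The $\sqrt H$ growth of the variation of a bounded martingale is classical (Mertens and Zamir, 1977). For a martingale starting at a small value $q$, that variation can be of order $q\sqrt{H\log(1/q)}$. Interquartile centering removes this logarithm from our argument. The contrast between diffusive and directed motion in Example 3.3 is familiar from nonreversible sampling (Diaconis et al., 2000).

## B Proofs for Known Dynamics

Expectations and probabilities without a subscript are under $\mu$.

### B.1 Proof of Lemma 3.1

Let $X_h=w_h(s_h,a_h)-v_h(s_h)$. Since $\mu$ is Markov, $X_h$ has mean zero given $(s_1,a_1,\ldots,s_h)$. The $X_h$ are therefore centered and orthogonal, so $\mathbb E[W]=0$ and

$$\mathbb E[W^2]=\sum_h\mathbb E[X_h^2]\le\sum_h\mathbb E[w_h^2]\le HC_\pi.$$

Let $V_h(s)$ and $Q_h(s,a)$ be the expectations of $\sum_{j\ge h}f_j$ when the process starts at step $h$ from $s$ or from $(s,a)$ and follows $\mu$. Set $V_{H+1}=0$.

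Both $\sum_{j<h}f_j$ and $V_h(s_h)$ are orthogonal to $X_h$. Also, $Q_h-V_h$ has mean zero given $s_h$. Hence

$$\mathbb E[FX_h]=\mathbb E[(Q_h-V_h)X_h]=\mathbb E[(Q_h-V_h)w_h]=\mathbb E_\pi[Q_h-V_h].$$

The last expression equals $\mathbb E_\pi[f_h+V_{h+1}(s_{h+1})-V_h(s_h)]$. Summing over $h$ gives $\mathbb E[FW]=\mathbb E_\pi[F]-\mathbb E[F]$.

Taking $F=R^\star$ shows that $J_b$ is unbiased. The variance bound follows from $\mathbb E[(Y-p)^2\mid\tau]\le1+\sigma^2$. ∎

### B.2 Proof of Lemma 3.2

Let $\varphi(u)=\min\{1,\max\{0,2u-\tfrac12\}\}$ for $u\in[0,1]$. This function is $2$-Lipschitz and vanishes on $[0,\tfrac14]$. It satisfies $\varphi(1-u)=1-\varphi(u)$ and $\varphi(u)\le4u/3$. The interquartile mean of a finitely supported law $\kappa$ on $\mathbb R$ is

$$\operatorname{iqm}(\kappa)=\int_{\mathbb R}\Big(\varphi\big(\kappa((x,\infty))\big)-\mathbf 1\{x<0\}\Big)dx.$$

Shifting $\kappa$ by $z$ adds $z$ to this value, and a point mass at $z$ has value $z$.

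**Step 1: a local decomposition.** Let $U_h(s)$ and $U'_h(s,a)$ be the interquartile means of $\sum_{j\ge h}f_j$ when the process starts at step $h$ from $s$ or from $(s,a)$ and follows $\mu$. Let $m_0$ be the interquartile mean of $F$ under $\mu$, and set

$$m_{2h-1}=\sum_{j<h}f_j+U_h(s_h),\qquad m_{2h}=\sum_{j<h}f_j+U_h'(s_h,a_h).$$

Put $\xi_t=m_t-m_{t-1}$. Since $U_H'=f_H$, every trajectory satisfies

$$F=m_0+\sum_{t=1}^{2H}\xi_t.$$

The prefix sums cancel in each increment. Thus $\xi_1$ depends only on $s_1$, $\xi_{2h}$ only on $(s_h,a_h)$, and $\xi_{2h+1}$ only on $(s_h,a_h,s_{h+1})$. Between $\pi$ and $\mu$, these arguments have density ratios $\omega_1=1$ and $\omega_{2h}=\omega_{2h+1}=w_h(s_h,a_h)$. Therefore

$$\mathbb E_\pi|F|\le|m_0|+\sum_{t=1}^{2H}\mathbb E\big[\omega_t|\xi_t|\big],\tag{7}$$

where $0\le\omega_t\le C_\pi$ and $\mathbb E[\omega_t^2]\le C_\pi$. The rest of the proof takes place under $\mu$.

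**Step 2: one martingale per threshold.** Let $\mathcal H_t$ be generated by the first $t$ symbols of $(s_1,a_1,\ldots,s_H,a_H)$. By the Markov property and the shift property, $m_t$ is the interquartile mean of the law of $F$ given $\mathcal H_t$. Define

$$
u_t(x)=\begin{cases}\mathbb P(F>x\mid\mathcal H_t),&x\ge0,\\ \mathbb P(F\le x\mid\mathcal H_t),&x<0.\end{cases}
$$

For each $x$, this is a martingale with values in $[0,1]$. The symmetry of $\varphi$ gives $m_t=\int\operatorname{sign}(x)\varphi(u_t(x))\,dx$. With

$$D_t(x)=\big|\varphi(u_t(x))-\varphi(u_{t-1}(x))\big|,$$

we obtain

$$|\xi_t|\le\int D_t(x)\,dx,\qquad |m_0|\le\frac43\int u_0(x)\,dx=\frac43\,\mathbb E|F|.\tag{8}$$

**Step 3: rare thresholds are rarely active.** Let $T_z$ be the first $t\ge0$ with $u_t(z)>1/4$, or $\infty$ if there is none. Then $D_t(z)=0$ for $t<T_z$, and Doob's maximal inequality gives $\mathbb P(T_z<\infty)\le4u_0(z)$.

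We claim that, for all $x$ and $z$,

$$\mathbb E\sum_{t=1}^{2H}D_t(x)^2\,\mathbf 1\{t\ge T_z\}\le2\,\mathbb P(T_z<\infty)\le8u_0(z).\tag{9}$$

On $\{T_z<\infty\}$, the term $t=T_z$, if present, is at most $1$. For the later terms, the Lipschitz bound and orthogonality of martingale increments give

$$\mathbb E\Big[\sum_{t>T_z}D_t(x)^2\,\Big|\,\mathcal H_{T_z}\Big]\le4\operatorname{Var}\big(u_{2H}(x)\mid\mathcal H_{T_z}\big)\le1.$$

This proves (9). Since $D_t(z)=D_t(z)\mathbf 1\{t\ge T_z\}$, Cauchy–Schwarz and (9) yield

$$\mathbb E\sum_tD_t(z)\le\sqrt{8u_0(z)}\,\sqrt{2H\cdot4u_0(z)}=8\sqrt H\,u_0(z),\tag{10}$$

and

$$\mathbb E\sum_tD_t(x)D_t(z)\le8u_0(z).\tag{11}$$

**Step 4: integration.** Put

$$A_t=\int_{|x|\le\lambda}D_t(x)\,dx,\qquad B_t=\int_{|x|>\lambda}D_t(x)\,dx,$$

and let $I_2=\mathbb E[\min\{F^2,\lambda^2\}]$ and $I_1=\mathbb E[(|F|-\lambda)_+]$. The tail formulas for these moments read

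$$\int_{|z|\le\lambda}|z|\,u_0(z)\,dz=\frac{I_2}2,\qquad\int_{|z|>\lambda}u_0(z)\,dz=I_1.$$

By (10), $\sum_t\mathbb E[B_t]\le8\sqrt H\,I_1$. By symmetry in $(x,z)$ and (11),

$$\sum_t\mathbb E[A_t^2]\le2\int_{|z|\le\lambda}\int_{|x|\le|z|}8u_0(z)\,dx\,dz=16I_2.$$

Since $|\xi_t|\le A_t+B_t$, we get

$$\sum_t\mathbb E\big[\omega_t|\xi_t|\big]\le\sqrt{2HC_\pi}\,\sqrt{16I_2}+8\sqrt H\,C_\pi I_1.$$

Finally, (8) gives $|m_0|\le\frac43(\sqrt{I_2}+I_1)$. Substitute both bounds in (7), and use $4\sqrt2+\frac43<7$ and $8+\frac43<10$. ∎

### B.3 Proofs of Theorems 3.4 and 3.5

For all $u\in\mathbb R$ and $\lambda\ge0$, considering the cases $|u|\le\lambda$ and $|u|>\lambda$ shows that

$$
\lambda\psi_\lambda(u)^2\le u\psi_\lambda(u),\qquad
\min\{u^2,\lambda^2\}\le\lambda u\psi_\lambda(u),\qquad
(|u|-\lambda)_+\le u\psi_\lambda(u).\tag{12}
$$

The following proposition handles both tournaments.

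**Proposition B.1.** *Suppose that for each $r\in\mathcal R$ there is $\rho(r)\ge0$ with*

$$\mathbb E[Z(r,r^\star)]=\rho(r)/2,\qquad \mathbb E[Z(r,r^\star)^2]\le2\rho(r).$$

*With probability at least $1-\delta$, the pool contains $r^\star$, every $r\in\mathcal P$ has $\rho(r)\le128K/n$, and every $\pi$ satisfies*

$$J(\pi)-J(\widehat\pi)\le\max_{r\in\mathcal P}\mathbb E_\pi|R-R^\star|.$$

*Proof.* Fix $r$ and write $\rho=\rho(r)$. Each block has at least $n/(2K)$ elements. By Chebyshev's inequality, its average is within $\sqrt{16\rho K/n}$ of $\rho/2$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-e^{-K/8}$.

We have $\sqrt{16\rho K/n}\le\rho/4+16K/n$. A union bound therefore shows that, with probability at least $1-\delta$,

$$M(r,r^\star)\ge\frac{\rho(r)}4-\frac{16K}n\qquad\text{for all }r\in\mathcal R.$$

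Antisymmetry gives $M(r^\star,r)\le16K/n$ for all $r$, so $r^\star\in\mathcal P$. If $r\in\mathcal P$, then $M(r,r^\star)\le16K/n$, so $\rho(r)\le128K/n$. The last claim follows from

$$J(\widehat\pi)\ge\min_{r\in\mathcal P}J_r(\widehat\pi)\ge\min_{r\in\mathcal P}J_r(\pi).\qquad ∎$$

*Proof of Theorem 3.4.* Fix $r$. Let $\Delta=R-R^\star$, $\psi=\psi_{\sigma^2}(\Delta)$ and $\rho=\mathbb E[\Delta\psi]$. Then

$$Z(r,r^\star)=\tfrac12\Delta\psi-\psi\,(Y-R^\star),$$

which has mean $\rho/2$. By (1), (12) and $0\le\Delta\psi\le1$,

$$\mathbb E[Z(r,r^\star)^2]\le\tfrac14\mathbb E[(\Delta\psi)^2]+\sigma^2\mathbb E[\psi^2]\le\tfrac54\rho.$$

Thus Proposition B.1 applies. Lemma 3.2 with $\lambda=\sigma^2$, together with (12), gives

$$\mathbb E_\pi|\Delta|\le7\sigma\sqrt{HC_\pi\rho}+10\sqrt H\,C_\pi\rho.$$

Substituting $\rho\le128K/n$ proves the theorem. ∎

*Proof of Theorem 3.5.* Let $\Delta_h=r_h-r_h^\star$, $\psi_h=\psi_{\sigma\sigma_h}(\Delta_h)$, $\rho_h=\mathbb E[\Delta_h\psi_h]$ and $\rho=\sum_h\rho_h$. Statistic (6) becomes

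$$Z(r,r^\star)=\frac12\sum_h\Delta_h\psi_h-\sum_h\psi_h\,(y_h-r^\star_h).$$

The first term lies in $[0,1]$, because $\sum_h|\Delta_h|\le2$, and has mean $\rho/2$. Given $\tau$, the second has mean zero. By the triangle inequality in $L^2$, Cauchy–Schwarz and (12), its conditional variance is at most

$$\Big(\sum_h\sigma_h|\psi_h|\Big)^2\le\sigma\sum_h\sigma_h\psi_h^2\le\sum_h\Delta_h\psi_h.$$

Hence $\mathbb E[Z(r,r^\star)^2]\le3\rho/2$, and Proposition B.1 applies.

Splitting $|\Delta_h|$ at $\sigma\sigma_h$ and using (12) gives

$$\mathbb E_\pi|\Delta_h|=\mathbb E\big[w_h|\Delta_h|\big]\le\sqrt{C_\pi\sigma\sigma_h\rho_h}+C_\pi\rho_h.$$

By Cauchy–Schwarz, the sum over $h$ is at most $\sigma\sqrt{C_\pi\rho}+C_\pi\rho$. Substitute $\rho\le128K/n$. ∎

### B.4 Proof of Theorem 3.6

We use Assouad's method. It suffices to prove each term of the bound with its own construction, and then choose the construction giving the larger term.

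**Common construction.** Let $\gamma=3/C$ and $\alpha\in(0,1]$. The initial state is $j\in\{1,\ldots,d\}$ with probability $\alpha/d$ each. Otherwise it is an absorbing state with one action and no reward.

At state $j$, the agent either moves to the absorbing state or enters *room* $j$, where it spends steps $2,\ldots,H$. The first step has no reward, and $\mu$ enters with probability $\gamma$. Rewards in room $j$ depend on a sign $\theta_j$, so $\mathcal R$ is indexed by $\theta\in\{-1,1\}^d$. In each room below, an optimal policy has density ratios at most $3$ conditional on entering. Its concentrability is therefore at most $3/\gamma=C$.

The labels are $y_1=0$ and $y_h=r_h^\star+\zeta/(H-1)$ for $h\ge2$, where $\zeta\sim N(0,\sigma^2)$ is drawn once per trajectory. They satisfy Section 2.1, and $Y=R^\star+\zeta$.

Let $\operatorname{Reg}_j(\pi,\theta_j)\ge0$ be the regret against an optimal policy from initial state $j$. The total regret is $\frac\alpha d\sum_j\operatorname{Reg}_j$. For each room, we will find $\Gamma>0$ such that:

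- **(a)** $\operatorname{Reg}_j(\pi,1)+\operatorname{Reg}_j(\pi,-1)\ge\Gamma$ for every policy $\pi$;
- **(b)** flipping one sign changes the law of the dataset by at most $1/2$ in total variation.

To see that these suffice, put $N_j=\min\{1,\operatorname{Reg}_j(\widehat\pi,\theta_j)/\Gamma\}$ and $N=\frac1d\sum_jN_j$. For two sign vectors differing only at $j$, (a) and (b) imply that the two expectations of $N_j$ sum to at least $1/2$. Averaging over $\theta$ shows that $\mathbb E[N]\ge1/4$ for some $\theta$. Since $N\le1$, we have $\mathbb P(N\ge1/8)\ge1/7$. Thus, with probability at least $1/7$,

$$\max_\pi J(\pi)-J(\widehat\pi)\ge\alpha\Gamma/8.\tag{13}$$

**Outcome supervision, slow term.** Assume $\sigma>0$ and take $\alpha=1$. A room has one state per step, with actions $a_h\in\{-1,1\}$ chosen uniformly by $\mu$. For $\varepsilon\in(0,1]$, set

$$r_h=\frac{1+\varepsilon\theta_ja_h}{2H}.$$

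The optimal policy plays $\theta_j$, has density ratio $2$, and earns $(1+\varepsilon)(H-1)/(2H)$. The returns of any trajectory under the two signs sum to at most $(H-1)/H$. Since $H\ge4$, (a) holds with $\Gamma=3\varepsilon/4$.

Flipping $\theta_j$ shifts the mean outcome in room $j$ by $\pm\varepsilon\sum_{h\ge2}a_h/H$. The Kullback–Leibler divergence between the datasets is therefore

$$\frac{n\gamma}d\cdot\frac{\varepsilon^2(H-1)}{2\sigma^2H^2}\le\frac{n\gamma\varepsilon^2}{2d\sigma^2H}.$$

For $\varepsilon=\min\{1,\sigma\sqrt{Hd/(\gamma n)}\}$, this is at most $1/2$, and Pinsker's inequality gives (b). By (13), the regret is $\Omega(\min\{1,\sigma\sqrt{HCd/n}\})$.

**Outcome supervision, fast term.** Let $L=\lfloor(H-1)/3\rfloor\ge H/6$. On entering a room, the agent is placed uniformly on $\mathbb Z_{2L}$. It waits for $L$ steps, makes $L$ moves as in Example 3.3, and waits for $L$ more steps. Waiting steps and any leftover steps have a single action.

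The reward per step is $(1-\theta_j\chi(x))/(2H)$ during the first wait, $(1+\theta_j\chi(x))/(2H)$ during the second, and zero otherwise. The return is

$$\frac LH\Big(1+\theta_j\,\frac{\chi(x_{\rm end})-\chi(x_{\rm start})}2\Big).$$

Consider the policy that stays put if $\chi(x_{\rm start})=\theta_j$, and otherwise moves by $+1$ throughout. It always ends with $\chi(x_{\rm end})=\theta_j$, so it is optimal and earns $3L/(2H)$ in expectation. Its density ratios are at most $3$, as in Example 3.3. The returns of any trajectory under the two signs sum to at most $2L/H$. Hence (a) holds with $\Gamma=1/6$.

The outcome depends on $\theta_j$ only if the trajectory enters room $j$ and ends on a different side from where it began. Couple the two datasets using the same trajectories and noise. By (4), they differ with probability at most $n\alpha\gamma/(d\sqrt L)$.

Thus (b) holds for $\alpha=\min\{1,d\sqrt L/(2\gamma n)\}$. By (13), the regret is $\Omega(\min\{1,\sqrt H\,Cd/n\})$. This argument includes $\sigma=0$.

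**Process supervision.** A room now offers a single choice $a\in\{-1,1\}$ at step $2$, uniform under $\mu$, which is recorded in the state. Every step $h\ge2$ has reward $(1+\varepsilon\theta_ja)/(2H)$. As before, (a) holds with $\Gamma=3\varepsilon/4$.

The labels $y_2,\ldots,y_H$ coincide. For $\sigma>0$, a visit to room $j$ therefore contributes divergence at most $\varepsilon^2/(2\sigma^2)$. Taking $\alpha=1$ and $\varepsilon=\min\{1,\sigma\sqrt{d/(\gamma n)}\}$ gives (b) and the slow term.

For the fast term, take $\varepsilon=1$ and $\alpha=\min\{1,d/(2\gamma n)\}$. The dataset contains a visit to room $j$ with probability at most $1/2$, which gives (b). ∎

## C Unknown Dynamics

### C.1 The learner

Form the pool $\mathcal P$ as in Algorithm 1. Let $(s_{i,h},a_{i,h})$ be step $h$ of trajectory $i$. For $g\in\mathcal G$, define

$$
\mathcal L_{f,r,\pi}(g)=\sum_{i=1}^n\sum_{h=1}^H\big(g_h(s_{i,h},a_{i,h})-r_h(s_{i,h},a_{i,h})-f_{h+1}(s_{i,h+1},\pi)\big)^2.
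$$

Let $\mathcal V(\pi)$ contain those $f\in\mathcal F$ for which some $r\in\mathcal P$ satisfies

$$\mathcal L_{f,r,\pi}(f)\le\min_{g\in\mathcal G}\mathcal L_{f,r,\pi}(g)+\iota.\tag{14}$$

Write $f(\pi)=\mathbb E[f_1(s_1,\pi)]$. The learner outputs

$$\widehat\pi\in\arg\max_{\pi\in\Pi}\ \min_{f\in\mathcal V(\pi)}f(\pi),$$

or any policy if some $\mathcal V(\pi)$ is empty.

### C.2 Proof of Theorem 3.7

**Concentration.** Fix $(g,f,r,\pi)$ and put $e=g-\mathcal T_r^\pi f$ and $e_{i,h}=e_h(s_{i,h},a_{i,h})$. Then

$$\mathcal L_{f,r,\pi}(g)-\mathcal L_{f,r,\pi}(\mathcal T^\pi_rf)=\sum_{i,h}e_{i,h}^2-2\sum_{i,h}e_{i,h}\eta_{i,h},$$

where $\eta_{i,h}$ is $f_{h+1}(s_{i,h+1},\pi)$ minus its conditional mean given $(s_{i,h},a_{i,h})$.

Order the transitions lexicographically in $(i,h)$. Given all states and actions up to $a_{i,h}$, the value $e_{i,h}$ is fixed, and $\eta_{i,h}$ is centered and lies in an interval of length $1$. Iterating Hoeffding's lemma gives

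$$\mathbb E\exp\sum_{i,h}\Big(2e_{i,h}\eta_{i,h}-\frac12e_{i,h}^2\Big)\le1.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all $(g,f,r,\pi)$ satisfy

$$\mathcal L_{f,r,\pi}(g)-\mathcal L_{f,r,\pi}(\mathcal T^\pi_rf)\ge\frac12\sum_{i,h}e_{i,h}^2-\iota.\tag{15}$$

Next take $e=f-\mathcal T_r^\pi f$, and let $X(\tau)=\min\{1,\sum_he_h(s_h,a_h)^2\}$. Since $X\in[0,1]$, we have $\mathbb E[\exp(-X)]\le\exp(-\mathbb E[X]/2)$. The same argument shows that, with probability at least $1-\delta/2$, all $(f,r,\pi)$ satisfy

$$\frac n2\,\mathbb E[X]\le\sum_iX(\tau_i)+\iota.\tag{16}$$

We now assume (15), (16) and the event of Theorem 3.4.

**Pessimism.** We have $r^\star\in\mathcal P$ and $\mathcal T_{r^\star}^\pi Q^\pi=Q^\pi$. Thus (15) implies $Q^\pi\in\mathcal V(\pi)$ for every $\pi\in\Pi$.

Fix a comparator $\pi\in\Pi$. Let $f$ minimize $f(\pi)$ over $\mathcal V(\pi)$, let $r\in\mathcal P$ satisfy (14) for this $f$, and put $e=f-\mathcal T_r^\pi f$. The choice of $\widehat\pi$ gives

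$$J(\widehat\pi)\ge\min_{f'\in\mathcal V(\widehat\pi)}f'(\widehat\pi)\ge f(\pi).$$

Telescoping gives $f(\pi)-J_r(\pi)=\sum_h\mathbb E_\pi[e_h]$. Together with Theorem 3.4, this yields

$$J(\pi)-J(\widehat\pi)\le\beta_\pi+\mathbb E\sum_hw_h|e_h|.\tag{17}$$

**The Bellman error.** Both $f$ and $\mathcal T_r^\pi f$ belong to $\mathcal G$. Hence (14) and (15) give $\sum_{i,h}e_{i,h}^2\le4\iota$, and (16) gives $\mathbb E[X]\le10\iota/n$.

On $\{X<1\}$, we have $\sum_hw_h|e_h|\le(\sum_hw_h^2)^{1/2}X^{1/2}$. On $\{X=1\}$, this sum is at most $2HC_\pi$, because $|e_h|\le2$. By Cauchy–Schwarz,

$$\mathbb E\sum_hw_h|e_h|\le\sqrt{HC_\pi\,\mathbb E[X]}+2HC_\pi\,\mathbb E[X].$$

Put $z=HC_\pi\iota/n$. Since $K=O(\iota)$ and $\sigma\le1$, the right side of (17) is $O(\sqrt z+z)$. Regret never exceeds $1$, so it is $O(\sqrt z)$.

**Optimality.** Take the slow-term construction of Appendix B.4 with $\varepsilon\le1/2$, and draw $Y$ from the Bernoulli distribution with mean $R^\star(\tau)$. Inside a room, this mean lies in $[3/16,3/4]$. For $q,q'$ in this interval,

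$$\operatorname{KL}\big(\operatorname{Ber}(q),\operatorname{Ber}(q')\big)\le\frac{(q-q')^2}{q'(1-q')}\le7(q-q')^2.$$

Flipping one sign therefore gives divergence at most $7n\gamma\varepsilon^2/(dH)$. With $\varepsilon=\min\{1/2,\sqrt{Hd/(14\gamma n)}\}$, inequality (13) gives regret $\Omega(\min\{1,\sqrt{HCd/n}\})$ with probability at least $1/7$.

Let $\Pi$ contain the $2^d$ optimal policies of this construction, which are Markov. Let $\mathcal F$ contain their action-value functions under all rewards in $\mathcal R$. Let $\mathcal G$ consist of $\mathcal F$ and all tuples $\mathcal T_r^\pi f$ with $f\in\mathcal F$, $r\in\mathcal R$ and $\pi\in\Pi$. These classes satisfy the assumptions of Section 3.2, and $\iota=O(d)$ for constant $\delta$. The lower bound therefore matches the upper bound. ∎
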